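# Optimal codebook size for first order quantization based filtering

Claude

*Autonomous unpublished manuscript*

**Abstract**

A first order quantization filter reaches the accuracy $\varepsilon=N^{-2/d}$ by reading $N^2$ transition weights from a codebook computed off line. We determine how many bits a codebook really needs, among all deterministic encodings, for signals confined to a cube of $\mathbb R^d$.

Suppose that the horizon is fixed and that the prior, the smooth likelihoods and the smooth test function are supplied on line. Under the hypothesis on the dynamics used for Sellami's one step scheme, the minimal size for the unnormalized filter is of order $N^{16/9}$ if $d=1$, $N^{8/5}$ if $d=2$ and $N^{3/2}$ if $d\ge3$. Under the hypotheses of the two step scheme, taken uniformly in the starting point, it is of order $N^{3/2}$. If the kernels are only assumed to preserve functions with a Lipschitz gradient, it is of order $N^2$. Upper and lower bounds agree up to constants.

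The main step is to find the metric entropy of the Markov kernels generated by smooth random maps, for every integer order of smoothness. For contracting random maps, the lower bound persists for the mean error of the normalized filter with a known prior once the horizon exceeds $1+\log_2(1/\varepsilon)$, while $N^{1+o(1)}$ bits suffice for horizons $o(\log(1/\varepsilon))$. The results concern storage, not running time.

**Key words:** Quantization, nonlinear filtering, off-line preprocessing, codebook, metric entropy, random maps, lower bounds.

## 1 Introduction

To estimate a hidden state from noisy observations, one must integrate repeatedly against the transition kernels of the signal. These kernels are known before any observation arrives. Quantization methods exploit this fact: they summarize the kernels once in a *codebook*, which then serves for any observation sequence, likelihood and test function.

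With $N$ grid points per date, the zero order scheme of Pagès and Pham [13] has an error bound of order $N^{-1/d}$. Following [2, 14], Sellami [18] obtained implementable first order schemes. Her one step scheme **B** has error $O(N^{-2/d})$ when the signal equation is smooth in the state. Her two step scheme **A** relies on an integration by parts instead, and has a variant **A'** for regularizing kernels. Later work relaxed the assumptions and improved the constants [15], or replaced stationarity by interpolation [16]. These methods attach a weight to each pair of grid points, so that the codebook has about $N^2$ entries per date.

The exponent $2/d$ is already optimal for integrating functions with a Lipschitz gradient from $N$ values. It is less clear whether $N^2$ weights are needed. We answer this question for signals in a cube, when the horizon is fixed and the prior is part of the on-line data. The last condition is natural for a backward scheme, which computes the filter as a function of the starting point. For the accuracy $N^{-2/d}$ on the unnormalized filter, the minimal number of bits has the following order (Theorem 5.1).

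| Hypotheses of [18], uniform in the starting point | Minimal number of bits |
|---|---|
| **H2** alone (generic first order scheme) | $N^2$ |
| **H2'** (scheme **B**), $d=1$ | $N^{16/9}$ |
| **H2'** (scheme **B**), $d=2$ | $N^{8/5}$ |
| **H2'** (scheme **B**), $d\ge3$ | $N^{3/2}$ |
| **H2**, **H3**–**H5** (scheme **A**) | $N^{3/2}$ |
| **H2''**, **H3**–**H5** (scheme **A'**) | $N^{4/3}$ |

Thus the full table of weights is essentially incompressible under **H2**, but each hypothesis added in [18] to make the method implementable saves a power of $N$. For scheme **B**, a table of $S$ bits gives an error bound $S^{-1/d}$, up to a logarithm. The best possible error is of order $S^{-9/8}$, $S^{-5/8}$ and $S^{-4/(3d)}$ for $d=1$, $d=2$ and $d\ge3$ respectively.

In [18] the prior is known off line. We treat this case for contracting dynamics in Theorem 5.2. For short horizons, $N^{1+o(1)}$ bits are then necessary and sufficient. After a logarithmic number of steps, the observations may have located the state as precisely as an on-line prior would, and the lower bounds of the table for scheme **B** apply again.

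The main difficulty is the class **H2'**, which is the convex hull of a family of composition operators. The representation of kernels by regular random maps is studied in [8], without counting them. Entropies of convex hulls are estimated in [1, 5, 19], with sharp results in Hilbert spaces, in spaces with nontrivial type, or for finitely parametrized generators. Here the generators form an infinite dimensional family, and the norm is a supremum of dual norms. The lower bounds of [6] count the paths needed to approximate a given diffusion in an adapted distance, which is a different resource. To our knowledge, neither the exponents for **H2'** nor matching storage bounds for these filters were known.

Several tools are borrowed. Lemma 2.2 is the classical covering argument of [3, 9]. We use Maurey's sampling method [17] at several levels of precision, as in multilevel Monte Carlo [7]. Nearly orthogonal families give entropy lower bounds in [10, 19]; ours is made of sheared packets with the parabolic scaling familiar from [4]. The short horizon bound is an application of Smolyak's construction [20].

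Section 2 describes the model and some coding tools. Section 3 constructs the compressed codebooks, and Section 4 proves that they are optimal. Section 5 draws the consequences for the unnormalized and normalized filters.

**Notations:** We set $Q=[0,1]^d$ and fix an integer $s\ge1$. First order schemes correspond to $s=2$. We consider functions $f$ of class $\mathcal C^{s-1}$ on $Q$ with $D^{s-1}f$ Lipschitz, and write $\|D^sf\|_\infty$ for the Lipschitz constant. We put

$$[f]_0=\|f\|_\infty,\qquad [f]_m=\max_{1\le i\le m}\|D^if\|_\infty,\qquad \|f\|=\sum_{m=0}^s\frac{\|D^mf\|_\infty}{m!}.$$

Then $\|fg\|\le\|f\|\,\|g\|$. The unit ball of this norm is $\mathcal B$. For a signed measure $\nu$, or any real function on $\mathcal B$, we set $\zeta(\nu)=\sup_{f\in\mathcal B}|\nu f|$. The accuracy is $\varepsilon$, and $N:=\varepsilon^{-d/s}$. The positive constants $c,C$ may change from line to line. They depend only on $d$, $s$ and the constants in the hypotheses.

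## 2 Preliminaries

### 2.1 Filtering with a codebook

Let $(X_k)_{0\le k\le n}$ be a Markov chain in $Q$ with initial law $\mu_0$ and kernels $P_0,\dots,P_{n-1}$. Given likelihoods $g_k\ge0$, the unnormalized and normalized filters are

$$\pi_nf=\mathbb E\Big[f(X_n)\prod_{k=1}^ng_k(X_k)\Big],\qquad \Pi_nf=\frac{\pi_nf}{\pi_n\mathbf 1}.$$

A *codebook of size $S$* is a word of $S$ bits, determined by the data known off line. The on-line procedure is an arbitrary function of this word and of the on-line data.

We compare kernels through

$$\rho(P,P')=\sup_{x\in Q}\zeta\big(P(x,\cdot)-P'(x,\cdot)\big),\qquad \bar\rho(P,P')=\int_Q\zeta\big(P(x,\cdot)-P'(x,\cdot)\big)\,dx .$$

Clearly $\bar\rho\le\rho$.

Define the backward functions $R_nf=g_nf$ and $R_kf=g_kP_kR_{k+1}f$. Let $\hat\pi_k$ be the unnormalized filter built from other Markov kernels $\hat P_k$, with $\hat\pi_0=\mu_0$. A telescopic sum gives $\pi_nf-\hat\pi_nf=\sum_{k<n}\hat\pi_k(P_k-\hat P_k)R_{k+1}f$. Hence

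$$\zeta(\pi_n-\hat\pi_n)\le\sum_{k=0}^{n-1}(\hat\pi_k\mathbf 1)\,\rho(P_k,\hat P_k)\,\sup_{f\in\mathcal B}\|R_{k+1}f\|.\tag{2.1}$$

### 2.2 Four classes of kernels

Fix $K>0$. Let $\mathcal F$ be the convex set of maps $\Phi:Q\to Q$ with $[\Phi]_s\le K$. We consider the following hypotheses on a Markov kernel $P$ on $Q$. The inequalities are required for all $f$ with $\|f\|<\infty$.

**(G)** $[Pf]_m\le K[f]_m$ for $1\le m\le s$.

**(A)** $s=2$, **(G)** holds, and $[Pf]_1\le K[f]_0$.

**(A')** $s=2$, **(A)** holds, and $[Pf]_2\le K[f]_1$.

**(B)** $Pf(x)=\mathbb E f(\Phi(x))$ for a random element $\Phi$ of $\mathcal F$.

The corresponding classes are $\mathcal P_G,\mathcal P_A,\mathcal P_{A'},\mathcal P_B$. By the chain rule, **(B)** implies **(G)** with another constant.

**Remark 2.1** For $s=2$, **(G)** and **(B)** are the hypotheses **H2** and **H2'** of [18]. Hypotheses **H3**–**H5** there give a formula $DPf(x)=-\mathbb E[f(X_1)\Psi\mid X_0=x]$. If the moment bound **H5** on $\Psi$ holds uniformly in $x$, we obtain the additional inequality of **(A)**. The additional inequality of **(A')** is the quantitative form of **H2''**. Conversely, the kernels used in our lower bounds for **(A)** and **(A')** satisfy the original hypotheses (Remark 4.1).

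To each class we attach an exponent:

$$\alpha_G=2,\qquad\alpha_A=\frac32,\qquad\alpha_{A'}=\frac43,\qquad\alpha_B=\max\Big\{1+\frac1s,\ \frac{4s^2}{2s^2+(s-1)d}\Big\}.\tag{2.2}$$

In what follows, $\mathcal P$ is one of the four classes, $\alpha$ is its exponent, and $\kappa=\alpha d/s$. Thus $N^\alpha=\varepsilon^{-\kappa}$.

### 2.3 Background on multiscale coding

We equip $\mathbb R^D$ with the $\ell^1$ norm $|\cdot|_1$. For $U:Q\to\mathbb R^D$, we define $\|D^mU\|_\infty$ as the supremum of $\|D^m\langle a,U\rangle\|_\infty$ over $a\in[-1,1]^D$. In particular $\|U\|_\infty=\sup_x|U(x)|_1$. For a set $\mathcal U$ of such maps, $H(\mathcal U,\tau)$ is the binary logarithm of the least number of $\|\cdot\|_\infty$-balls of radius $\tau$ that cover it. Our constants never depend on $D$.

We recall a standard form of the wavelet expansion.

**Lemma 2.1** (see [12, 21]) *There are $\mathcal C^{s+1}$ maps $w_j:Q\to\mathbb R^{D_j}$ and linear maps $f\mapsto c_j(f)\in\mathbb R^{D_j}$, for $j\ge0$, with $D_j\le C2^{jd}$, such that $f=\sum_j\langle c_j(f),w_j\rangle$ uniformly on $Q$ and*

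$$|c_j(f)|_\infty\le C2^{-sj}\|f\|,\qquad\|D^mw_j\|_\infty\le C2^{jm}\quad(0\le m\le s+1).$$

Indeed, one applies a bounded linear extension operator to $f$ and expands the result in a sufficiently regular, compactly supported wavelet basis, normalized in $L^\infty$. The components of $w_j$ are the basis functions of level $j$ whose supports meet $Q$. As a consequence,

$$\rho(P,P')\le C\sum_{j\ge0}2^{-sj}\|Pw_j-P'w_j\|_\infty.\tag{2.3}$$

Next, partition $Q$ into $2^{kd}$ dyadic cubes. Let $\mathcal S_k$ be the space of $\mathbb R^D$-valued maps which, on each cube, are polynomials of degree less than $s$ in each variable. Let $I_k$ be the Lagrange interpolation onto $\mathcal S_k$ at a fixed tensor pattern of $s^d$ interior nodes per cube. The norm of an element of $\mathcal S_k$ is at most $C$ times its maximum over the nodes. By Taylor's formula,

$$\|U-I_kU\|_\infty\le C2^{-kr}\|D^rU\|_\infty\qquad(0\le r\le s).\tag{2.4}$$

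Given $\omega=2^{k_0}$ with $k_0\in\mathbb N$, put $\Delta_{k_0}=I_{k_0}$ and $\Delta_k=I_k-I_{k-1}$ for $k>k_0$. For $1\le r\le s$, let $\mathcal V(A,r)$ be the set of sums $\sum_{k\ge k_0}V_k$ with $V_k\in\mathcal S_k$ and $\|V_k\|_\infty\le A2^{-r(k-k_0)}$. By (2.4),

$$\|U\|_\infty\le A,\ \ \|D^rU\|_\infty\le A\omega^r\quad\Longrightarrow\quad\|\Delta_kU\|_\infty\le CA2^{-r(k-k_0)},\ \ U\in\mathcal V(CA,r).\tag{2.5}$$

**Lemma 2.2** *For all $\tau>0$, we have $H(\mathcal V(A,r),\tau)\le CD\omega^d(A/\tau)^{d/r}$.*

**Proof.** It suffices to cover with radius $3\tau$. One ball is enough if $\tau\ge A$. Otherwise, let $k_1$ be the first integer with $A2^{-r(k_1-k_0)}\le\tau$. The terms $k\ge k_1$ contribute at most $2\tau$.

For $k<k_1$, the term $V_k$ lies in a ball of radius $\tau2^{r(k_1-k)}$ in a space of dimension $Ds^d2^{kd}$. By comparison of volumes, covering this ball with radius $\tau2^{-(k_1-k)}$ takes at most $CD2^{kd}(k_1-k)$ bits. The total is at most $CD2^{k_1d}\le CD\omega^d(A/\tau)^{d/r}$. □

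The following lemma adds up such bounds without a logarithmic loss.

**Lemma 2.3** *Suppose that for each $P\in\mathcal P$ we have uniformly convergent decompositions $Pw_j=\sum_vU_{j,v}(P)$. For each $j$, the index $v\ge0$ runs over a subset of a translate of $\mathbb N$. Put $\mathcal U_{j,v}=\{2^{-sj}U_{j,v}(P):P\in\mathcal P\}$. Assume that, for some $\beta\in(0,1]$,*

$$H(\mathcal U_{j,v},C2^{-\lambda})\le C\,2^{\kappa\lambda-c(|j-\beta\lambda|+v)}\qquad\text{for all }j,v\text{ and all real }\lambda\ge1.\tag{2.6}$$

*Then for $\varepsilon\le1/2$, the class $\mathcal P$ has an $\varepsilon$-dense subset for $\rho$ with at most $2^{C\varepsilon^{-\kappa}}$ elements.*

**Proof.** Let $\varepsilon=2^{-\lambda}$ and $z=z_{j,v}=|j-\beta\lambda|+v$. Let $\sigma=\min\{1/2,c/(4\kappa)\}$, with $c$ as in (2.6). We apply (2.6) with $\lambda+\sigma z$ in place of $\lambda$. Since $|j-\beta(\lambda+\sigma z)|+v\ge z/2$, we get

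$$H(\mathcal U_{j,v},C\varepsilon2^{-\sigma z})\le C\varepsilon^{-\kappa}2^{-cz/4}.$$

For each $b>0$, the sum $\sum_{j,v}2^{-bz_{j,v}}$ is bounded uniformly in $\lambda$. Choosing one covering ball for each block therefore splits $\mathcal P$ into at most $2^{C\varepsilon^{-\kappa}}$ sets. By (2.3), they have diameter at most $C\varepsilon$. We take one kernel in each nonempty set and rescale $\varepsilon$. □

## 3 Compressed codebooks

The purpose of this section is to prove the following bound.

**Theorem 3.1** *For $0<\varepsilon\le1/2$, each of the four classes $\mathcal P$ contains an $\varepsilon$-dense subset for $\rho$ with at most $2^{CN^\alpha}$ elements.*

We check (2.6) for each class. Throughout, $u=j-\beta\lambda$.

### 3.1 Kernels defined by operator bounds

For **(G)**, **(A)** and **(A')** we use a single block $U_{j,0}=Pw_j$ for each $j$. We have $\|Pw_j\|_\infty\le C$. An inequality $[Pf]_m\le K[f]_r$, applied to $f=\langle a,w_j\rangle$, gives $\|D^mPw_j\|_\infty\le C2^{jr}$. By (2.5) and Lemma 2.2 with $\omega=1$,

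$$H(\mathcal U_{j,0},C2^{-\lambda})\le C2^{e},\qquad e=dj+\frac dm\big(\lambda-(s-r)j\big).$$

Moreover, one ball suffices if $sj\ge\lambda$. The following choices prove (2.6).

| Class | $\kappa$ | $\beta$ | $u\le0$ | $u>0$ |
|---|---|---|---|---|
| **(G)** | $2d/s$ | $1/s$ | $(m,r)=(s,s)$, $e=\kappa\lambda+du$ | one ball |
| **(A)** | $3d/4$ | $1/4$ | $(m,r)=(2,2)$, $e=\kappa\lambda+du$ | $(m,r)=(1,0)$, $e=\kappa\lambda-du$ |
| **(A')** | $2d/3$ | $1/3$ | $(m,r)=(2,1)$, $e=\kappa\lambda+du/2$ | $(m,r)=(1,0)$, $e=\kappa\lambda-du$ |

For $s=1$ we have $\mathcal P_B\subset\mathcal P_G$ and $\alpha_B=2$. It remains to treat $\mathcal P_B$ for $s\ge2$.

### 3.2 Coding a mixture by a sample and a correction

A mixture of smooth maps can be stored as a table, or as a sample of the maps. In low dimension neither method is optimal alone. We store a small sample, then a table for the sampling error.

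**Lemma 3.1** *Let $h\ge1$ and $\omega=2^{k_0}$. Let $\mathcal Z$ be a set of at most $2^h$ maps $Q\to\mathbb R^D$ with $\|Z\|_\infty\le1$ and $\|D^sZ\|_\infty\le\omega^s$. For $0<\eta\le1$, put $D'=D+\log_2(\omega/\eta)$ and $\theta=d/(d+2s)$. Then*

$$H(\operatorname{conv}\mathcal Z,C\eta)\le CD'\min\big\{h\eta^{-2},\ (h\eta^{-2})^\theta\,\omega^{d(1-\theta)}\big\}.$$

**Proof.** Let $\eta\le\eta_0\le1$ and $M=\lceil D'\eta_0^{-2}\rceil$. Write an element of the convex hull as $U=\mathbb EZ$, with $Z$ random in $\mathcal Z$. Let $Z_1,\dots,Z_M$ be independent copies of $Z$, and put $V=U-M^{-1}\sum_iZ_i$.

Let $k_1\ge k_0$ be the first integer with $2^{-s(k_1-k_0)}\le\eta$. By (2.4), $\|V-I_{k_1}V\|_\infty\le C\eta$.

Fix $k_0\le k\le k_1$ and a node $x$ of level $k$. By (2.5), the independent vectors $2^{s(k-k_0)}\Delta_kZ_i(x)$ have $\ell^1$ norm at most $C$. Consider

$$\chi_{k,x}=2^{s(k-k_0)}|\Delta_kV(x)|_1 .$$

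Since $|\cdot|_2\le|\cdot|_1\le\sqrt D\,|\cdot|_2$, a variance computation gives $\mathbb E\chi_{k,x}\le C\sqrt{D/M}$. Changing one $Z_i$ changes $\chi_{k,x}$ by at most $C/M$. The bounded differences inequality [11] then gives

$$\mathbb P\big(\chi_{k,x}>C(\sqrt D+t)/\sqrt M\big)\le e^{-t^2}.$$

There are at most $C(\omega/\eta)^d$ pairs $(k,x)$. Taking $t^2=CD'$, we find a sample for which every $\chi_{k,x}$ is at most $C\eta_0$. For this sample, $I_{k_1}V\in\mathcal V(C\eta_0,s)$.

There are at most $2^{hM}$ samples. If $\eta_0=\eta$, then $\|V\|_\infty\le C\eta$, which proves the first bound. In general, we cover $\mathcal V(C\eta_0,s)$ by Lemma 2.2 and obtain

$$H(\operatorname{conv}\mathcal Z,C\eta)\le CD'\big(h\eta_0^{-2}+\omega^d(\eta_0/\eta)^{d/s}\big).$$

This also holds for $\eta_0>1$, by Lemma 2.2 applied directly to $U$.

If $h\eta^{-2}\ge\omega^d$, the choice $\eta_0=\eta\,(h\eta^{-2}\omega^{-d})^{s/(d+2s)}$ gives the second bound. Otherwise the second bound follows from the first. □

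### 3.3 Kernels generated by smooth maps

By (2.5) and Lemma 2.2, the set $\mathcal F$ contains a $2^{-sk}$-net with at most $2^{C2^{kd}}$ elements. For $\Phi\in\mathcal F$, let $\Phi_k$ be the first element of this net within distance $2^{-sk}$ of $\Phi$. Recall the interpolation inequality on the cube,

$$\|D^m\phi\|_\infty\le C\big(t^{-m}\|\phi\|_\infty+t^{s-m}\|D^s\phi\|_\infty\big),\qquad0<t\le1.$$

With $t=2^{-k}$ it yields

$$\|D^m(\Phi_k-\Phi_{k-1})\|_\infty\le C2^{-(s-m)k},\qquad0\le m\le s.\tag{3.1}$$

We now separate the scale $j$ of the test function from the precision $k$ of the map. Set

$$Z_{j,k}(\Phi)=\begin{cases}w_j\circ\Phi_k,&k=\lceil j/s\rceil,\\ w_j\circ\Phi_k-w_j\circ\Phi_{k-1},&k>\lceil j/s\rceil.\end{cases}$$

For each $P\in\mathcal P_B$, fix a random map $\Phi$ representing it. Put $v=k-j/s\ge0$ and $U_{j,v}(P)=\mathbb EZ_{j,k}(\Phi)$. Then $Pw_j=\sum_vU_{j,v}(P)$ uniformly.

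**Lemma 3.2** *The map $Z_{j,k}(\Phi)$ takes at most $2^{C2^{kd}}$ different values as $\Phi$ varies. With $\omega=2^{\max(j,k)}$, it satisfies*

$$\|D^mZ_{j,k}(\Phi)\|_\infty\le C2^{j-sk}\omega^m,\qquad0\le m\le s.$$

**Proof.** The first claim holds because $Z_{j,k}$ depends only on $\Phi_k$ and $\Phi_{k-1}$.

If $k=\lceil j/s\rceil$, then $2^{j-sk}\ge2^{-s}$, and the chain rule gives the bound. Otherwise write

$$Z_{j,k}=\int_0^1(Dw_j\circ\Phi^t)\,(\Phi_k-\Phi_{k-1})\,dt,\qquad\Phi^t=t\Phi_k+(1-t)\Phi_{k-1}\in\mathcal F.$$

The derivative of order $i\le s$ of the first factor is bounded by $C2^{j(i+1)}$. By (3.1) and Leibniz's rule, the derivative of order $m$ of the product is bounded by $C2^{j-sk}\sum_{i\le m}2^{ji+k(m-i)}$. □

**End of the proof of Theorem 3.1.** Let $s\ge2$ and $\gamma=d(s+1)/s^2$. Since $s+1$ does not divide $2s^2$, we have $\gamma\ne2$. The maximum in (2.2) is given by its first term exactly when $\gamma>2$. We set

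$$\begin{aligned}\beta&=1/s,&\kappa&=\gamma,&&\text{if }\gamma>2,\\ \beta&=\frac{2s}{2s^2+(s-1)d},&\kappa&=2d\beta,&&\text{if }\gamma<2.\end{aligned}$$

Define

$$q=\lambda-(s-1)j-sk=\lambda-sj-sv.$$

By Lemma 3.2, the elements of $\mathcal U_{j,v}$ have norm at most $C2^{q-\lambda}$. So one ball suffices if $q<0$.

Assume $q\ge0$. We apply Lemma 3.1 to the normalized maps $Z_{j,k}$, with $h=C2^{kd}$ and $\eta=2^{-q}$. We have $j+k+q\le\lambda$ and $\beta\lambda\le j+|u|$. Hence $D'\le C2^{jd}+\lambda\le C2^{jd}(1+|u|)$, and

$$H(\mathcal U_{j,v},C2^{-\lambda})\le C(1+|u|)\,2^{\min(e_1,e_2)},$$

where

$$e_1=d(j+k)+2q=\gamma sj+dv+2q,\qquad e_2=\theta e_1+(1-\theta)\,d\,\big(j+\max(j,k)\big).$$

To obtain (2.6), it is enough to show that

$$\min(e_1,e_2)\le\kappa\lambda-c(|u|+v).\tag{3.2}$$

*Case $\gamma>2$.* Here $|u|=q/s+v$, and

$$e_1=\kappa\lambda-(\gamma-2)q-(d/s)v.$$

This gives (3.2).

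*Case $\gamma<2$.* Here $d<2s$. The definition of $\beta$ reads $2-s(2-\gamma)\beta=\kappa$, so that

$$e_1=\kappa\lambda-s(2-\gamma)u-(2s-d)v.$$

This gives (3.2) if $u\ge0$.

Suppose that $u<0$ and $k\le j$. Using $2dj=\kappa\lambda+2du$ and $d(1-\theta)=2s\theta$, we find

$$e_2=\kappa\lambda+\theta s(2+\gamma)u-\theta(2s-d)v,$$

which again gives (3.2).

Suppose finally that $k>j$. Then $\lambda\ge(2s-1)j$. Since $2\theta\le d/s$,

$$e_2=d(j+k)+2\theta q\le\frac ds(\lambda+j)\le\frac{2d}{2s-1}\,\lambda.$$

The inequality $d<2s$ is equivalent to $2d/(2s-1)<\kappa$. As $|u|+v\le2\lambda$, we obtain (3.2) in this case too. Lemma 2.3 completes the proof. □

## 4 Lower bounds

We now show that Theorem 3.1 is sharp, even for the weaker distance $\bar\rho$.

**Theorem 4.1** *For all sufficiently small $\varepsilon$, each of the four classes $\mathcal P$ contains at least $2^{cN^\alpha}$ kernels whose mutual $\bar\rho$-distances exceed $\varepsilon$.*

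One construction serves for all classes. We perturb a density on cells of side $\ell$ in the starting point and $\delta$ in the arrival point. Under **(B)**, the side $\ell$ cannot be smaller than $\delta^{1/s}$, which limits the number of cells. We recover the missing degrees of freedom by superposing sheared copies of the perturbation. They are nearly orthogonal, so that using $|T|$ copies reduces the separation only by a factor $|T|^{1/2}$.

### 4.1 Definition of the kernels

Fix a nonzero function $\varphi\in\mathcal C_c^\infty((0,1)^d)$ and set $\psi=\partial_1^{s+d}\varphi$. Fix a smooth probability density $\mathbf p$, supported in $[1/8,7/8]^d$ and equal to a constant $p_0>0$ on $J=[1/4,1/2]^d$. Let $\mathbf e_1$ be the first basis vector.

The parameters are the following:

- two powers of $1/2$, namely $\delta\le1/4$ and $\ell\le1$;
- a small amplitude $a>0$;
- a nonempty finite set $T\subset\Lambda\mathbb Z^d$ with $(\delta/\ell)|t|_1\le1/8$ for $t\in T$.

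The constant $\Lambda$ will be fixed in Lemma 4.1. For $t\in T$, define the shear $A_tx=(\delta/\ell)\langle t,x\rangle\,\mathbf e_1$.

Let $\mathcal I$ be the set of triples $\iota=(t,i,j)\in T\times\mathbb Z^d\times\mathbb Z^d$ such that $\ell(i+Q)\subset Q$ and $\delta(j+Q)\subset J$. Thus

$$|\mathcal I|=|T|\,(4\delta\ell)^{-d}.$$

For $\iota\in\mathcal I$ and $\sigma\in\{-1,1\}^{\mathcal I}$, put

$$W_\iota(x,y)=\varphi\Big(\frac x\ell-i\Big)\,\psi\Big(\frac{y-A_tx}\delta-j\Big),$$

$$P_\sigma(x,dy)=\frac1{|T|}\Big(\sum_{t\in T}\mathbf p(y-A_tx)+ap_0\sum_{\iota\in\mathcal I}\sigma_\iota W_\iota(x,y)\Big)dy.\tag{4.1}$$

These kernels come from a signal equation. For small $|z|$, the map

$$v\longmapsto v+z\,\partial_1^{s+d-1}\varphi(v)\,\mathbf e_1$$

is a diffeomorphism of $\mathbb R^d$ with Jacobian $1+z\psi(v)$. It preserves $Q$ and is the identity outside a compact subset of $(0,1)^d$. Write its inverse as $v\mapsto v+\Theta(z,v)$. Then $\Theta$ is smooth and $\Theta(0,\cdot)=0$. Define

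$$F_\sigma(x;t,\xi)=A_tx+\xi+\delta\sum_{i,j}\Theta\Big(a\sigma_{t,i,j}\,\varphi\Big(\frac x\ell-i\Big),\ \frac\xi\delta-j\Big).\tag{4.2}$$

At most one term of the sum is nonzero at any point. Let $t$ be uniform on $T$, and let $\xi$ be independent with density $\mathbf p$. For $x\in Q$, the variable $F_\sigma(x;t,\xi)$ lies in $Q$. A change of variables in each cell shows that its law is $P_\sigma(x,\cdot)$. Differentiating (4.2) gives

$$\|\partial_x^mF_\sigma\|_\infty\le\mathbf 1_{\{m=1\}}(\delta/\ell)|t|+Ca\delta\ell^{-m},\qquad1\le m\le s.\tag{4.3}$$

When $T=\{0\}$, the first term of (4.1) does not depend on $x$. Integration by parts gives $|\int f(y)\psi(y/\delta-j)\,dy|\le C\delta^{d+r}[f]_r$ for $0\le r\le s$. Therefore

$$[P_\sigma f]_m\le Ca\,\delta^r\ell^{-m}[f]_r,\qquad1\le m\le s,\quad0\le r\le s.\tag{4.4}$$

### 4.2 Separation

All $L^p$ norms in this paragraph are taken on $Q\times Q$, which contains the supports of the $W_\iota$.

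**Lemma 4.1** *If $\Lambda$ is a large enough constant, then for all real coefficients $(z_\iota)$,*

$$\Big\|\sum_\iota z_\iota W_\iota\Big\|_2^2\ge c\,(\delta\ell)^d\sum_\iota z_\iota^2.$$

**Proof.** We have $\|W_\iota\|_2^2=c_0(\delta\ell)^d$, where $c_0=\int\varphi^2\int\psi^2>0$. Two distinct functions $W_\iota$ have disjoint supports if they have the same $t$, or different $i$.

Consider $\iota=(t,i,j)$ and $\iota'=(t',i,j')$ with $\tau=t-t'\ne0$. The substitution $x=\ell(i+u)$, $y=A_tx+\delta(j+v)$ gives

$$\langle W_\iota,W_{\iota'}\rangle=(\delta\ell)^d\int\varphi(u)^2\,\Gamma\big(\langle\tau,i+u\rangle\mathbf e_1+j-j'\big)\,du,\qquad\Gamma(z)=\int\psi(v)\psi(v+z)\,dv.$$

By the choice of $\psi$, we can write $\Gamma=\partial_1^{d+1}\Gamma_0$ with $\Gamma_0\in\mathcal C_c^\infty(\mathbb R^d)$. On a function of $\langle\tau,u\rangle\mathbf e_1$, differentiation in $u$ along $\tau/|\tau|^2$ acts as $\partial_1$. After $d+1$ integrations by parts,

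$$|\langle W_\iota,W_{\iota'}\rangle|\le C(\delta\ell)^d|\tau|^{-d-1}\int_Q\big|\Gamma_0\big(\langle\tau,i+u\rangle\mathbf e_1+j-j'\big)\big|\,du.$$

The sum over $j'$ of the last integral is at most $C$, because $\Gamma_0$ has compact support. Hence

$$\sum_{\iota'\ne\iota}|\langle W_\iota,W_{\iota'}\rangle|\le C(\delta\ell)^d\sum_{\tau\in\Lambda\mathbb Z^d\setminus\{0\}}|\tau|^{-d-1}\le C\Lambda^{-d-1}(\delta\ell)^d.$$

For $\Lambda$ large this is at most $c_0(\delta\ell)^d/2$, and the Gram matrix is diagonally dominant. □

**Proposition 4.1** *There is a set $\Sigma\subset\{-1,1\}^{\mathcal I}$ with $|\Sigma|\ge\frac12e^{|\mathcal I|/8}$ such that, for distinct $\sigma,\sigma'\in\Sigma$,*

$$\bar\rho(P_\sigma,P_{\sigma'})\ge c\,a\,\delta^s\,|T|^{-1/2}.$$

**Proof.** Put $G_\sigma=|T|^{-1/2}\sum_\iota\sigma_\iota W_\iota$. At any point at most $|T|$ of the $W_\iota$ contribute, and $|W_\iota|+\delta|D_yW_\iota|\le C$. For uniformly random signs, the second and fourth moments of Rademacher sums give

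$$\mathbb E\big[\|G_\sigma\|_4^4+\delta\|D_yG_\sigma\|_1\big]\le C.$$

By Markov's inequality, at least half of the sign vectors satisfy

$$\|G_\sigma\|_4+\delta\|D_yG_\sigma\|_1\le C.\tag{4.5}$$

Among these, choose a maximal set $\Sigma$ with mutual Hamming distances at least $|\mathcal I|/4$. By Hoeffding's inequality, a Hamming ball of that radius contains at most a fraction $e^{-|\mathcal I|/8}$ of all sign vectors. This gives the bound on $|\Sigma|$.

Let $G=G_\sigma-G_{\sigma'}$ for distinct $\sigma,\sigma'\in\Sigma$. Lemma 4.1 gives $\|G\|_2^2\ge c(\delta\ell)^d|\mathcal I|/|T|\ge c$. By Hölder's inequality and (4.5),

$$\|G\|_1\ge\|G\|_2^3\,/\,\|G\|_4^2\ge c.$$

It remains to pass to smooth test functions. Let $g$ be smooth and supported in $Q$. Let $f$ be the convolution of $\operatorname{sign}g$ with a smooth mollifier of radius $h\le1$. Then $\|f\|\le Ch^{-s}$ and $\int fg\ge\|g\|_{L^1}-h\|Dg\|_{L^1}$. Hence

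$$\zeta(g\,dy)\ge ch^s\big(\|g\|_{L^1}-h\|Dg\|_{L^1}\big).$$

Apply this to $g=G(x,\cdot)$ and integrate in $x$. Taking for $h$ a small constant multiple of $\delta$ and using (4.5), we get $\int_Q\zeta(G(x,y)\,dy)\,dx\ge c\delta^s$. Finally, the density of $P_\sigma-P_{\sigma'}$ is $ap_0|T|^{-1/2}G$. □

### 4.3 Choice of the parameters

**Proof of Theorem 4.1.** Let $c_1>0$ be small enough, depending on $d,s,K$. Put

$$T^*=\{t\in\Lambda\mathbb Z^d:\ |t|_1\le c_1\ell/\delta\}.$$

For $\ell\ge\delta$, the cardinality of $T^*$ is of order $(\ell/\delta)^d$. We use the following parameters. The last two columns give the orders of the separation and of $|\mathcal I|$ in Proposition 4.1.

| Class | $\ell$ | $a$ | $T$ | Separation | Number of signs |
|---|---|---|---|---|---|
| **(G)** | $\delta$ | $c_1$ | $\{0\}$ | $\delta^s$ | $\delta^{-2d}$ |
| **(A)** | $\delta^2$ | $c_1\delta^2$ | $\{0\}$ | $\delta^4$ | $\delta^{-3d}$ |
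| **(A')** | $\delta$ | $c_1\delta$ | $\{0\}$ | $\delta^3$ | $\delta^{-2d}$ |
| **(B)** | $\delta^{1/s}$ | $c_1$ | $\{0\}$ | $\delta^s$ | $\delta^{-d(1+1/s)}$ |
| **(B)** | $\delta^{1/s}$ | $c_1$ | $T^*$ | $\delta^{s+d(s-1)/(2s)}$ | $\delta^{-2d}$ |

In the first three rows, $P_\sigma$ belongs to the stated class by (4.4). In the last two, it does so by (4.3).

In each row, we take the smallest admissible $\delta$ for which the separation bound exceeds $\varepsilon$. That bound is then of order $\varepsilon$. The number of signs is of order $N^2$, $N^{3/2}$, $N^{4/3}$, $N^{1+1/s}$ and $N^{4s^2/(2s^2+(s-1)d)}$ respectively. These are the exponents in (2.2). □

**Remark 4.1** In rows **(A)** and **(A')**, formula (4.2) is a signal equation on $\mathbb R^d$ which satisfies the hypotheses of [18] as they are stated there. Indeed, $\partial_\xi F_\sigma=I+O(a)$ gives **H3**, and **H4** holds because $\mathbf p$ is smooth with compact support.

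The density $\mathbf p$ is constant wherever $\partial_xF_\sigma\ne0$. The weight $\Psi$ therefore reduces to the divergence in $\xi$ of $(\partial_\xi F_\sigma)^{-1}\partial_xF_\sigma$. We have $\partial_xF_\sigma=O(a\delta/\ell)$, $\partial_\xi\partial_xF_\sigma=O(a/\ell)$ and $\partial_\xi^2F_\sigma=O(a/\delta)$. Hence $|\Psi|\le Ca/\ell\le C$, which gives **H5** for every exponent. Hypotheses **H2** and **H2''** follow from (4.4).

## 5 Minimal codebook size for the filter

### 5.1 The unnormalized filter with an on-line prior

Fix $n\ge1$ and $L>0$. The off-line data are $P_0,\dots,P_{n-1}\in\mathcal P$. The on-line data are a prior $\mu_0$ on $Q$, likelihoods $g_k\ge0$ with $\|g_k\|\le L$, and a test function $f\in\mathcal B$. For $s=2$, the bound on the likelihoods is hypothesis **H1** of [18].

Let $S_n(\varepsilon)$ be the least codebook size with which $\pi_nf$ can be computed within $\varepsilon$ for all these data.

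**Theorem 5.1** *For each of the four classes, there are constants $c,C>0$, depending on $d,s,K,L,n$, such that for all sufficiently small $\varepsilon$,*

$$cN^\alpha\le S_n(\varepsilon)\le CN^\alpha.$$

**Proof.** Kernels in $\mathcal P$ are uniformly bounded operators for the norm $\|\cdot\|$. Hence $\|R_kf\|\le C$ for $f\in\mathcal B$. Also $\hat\pi_k\mathbf 1\le L^k$. By Theorem 3.1, we can store with $CN^\alpha$ bits the indices of kernels $\hat P_k$ with $\rho(P_k,\hat P_k)\le c\varepsilon$. The upper bound follows from (2.1).

For the lower bound, we fix $P_1,\dots,P_{n-1}$ and let $P_0$ vary. Given $x\in Q$ and $\phi\in\mathcal B$, take $\mu_0=\delta_x$, $g_1=L(1+\phi)/2$, $g_2=\dots=g_n=L$ and $f=\mathbf 1$. Then

$$\pi_nf=L^n\big(1+P_0\phi(x)\big)/2.$$

Two choices of $P_0$ with the same codebook are therefore at $\rho$-distance at most $4\varepsilon L^{-n}$. By Theorem 4.1, at least $2^{cN^\alpha}$ different codebooks occur. □

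### 5.2 The normalized filter with a known prior

We now consider the class $\mathcal P_B$ with $K<1$. Given the signal, the observations $Y_k\in\mathbb R^d$ are independent with densities $y\mapsto g_k(X_k,y)$. We assume that

$$\int\|g_k(\cdot,y)\|\,dy\le L,\qquad1\le k\le n.\tag{5.1}$$

The prior is known both off line and on line, at no cost. As in [18], the codebook depends only on the signal. The on-line procedure receives the observation model and the observations, and returns a number $\hat\Pi_nf$ for every $f\in\mathcal B$.

Let $S_n^\circ(\varepsilon)$ be the least codebook size which guarantees

$$\mathbb E\,\zeta(\Pi_n-\hat\Pi_n)\le\varepsilon$$

for all priors, all kernels in $\mathcal P_B$ and all observation models satisfying (5.1).

**Theorem 5.2** *Let $0<K<1$, $\alpha=\alpha_B$ and $L\ge L_0(d,s,K)$.*

*(i) If $1\le n=n(\varepsilon)=o(\log(1/\varepsilon))$, then $S_n^\circ(\varepsilon)=N^{1+o(1)}$ as $\varepsilon\to0$.*

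*(ii) If $\varepsilon$ is sufficiently small and $n\ge1+\log_2(1/\varepsilon)$, then*

$$cN^\alpha\le S_n^\circ(\varepsilon)\le Cn^{1+\kappa}N^\alpha,$$

*with constants independent of $n$. In particular $S_n^\circ(\varepsilon)=N^{\alpha+o(1)}$ if, in addition, $n=\varepsilon^{-o(1)}$.*

We first reduce the upper bounds to the unnormalized filter.

**Lemma 5.1** *Let $\hat\pi_n$ be a linear functional depending on $y=(y_1,\dots,y_n)$. Define $\hat\Pi_nf$ as $\hat\pi_nf/\hat\pi_n\mathbf 1$ truncated to $[-1,1]$ if $\hat\pi_n\mathbf 1>0$, and as $0$ otherwise. Then*

$$\mathbb E\,\zeta(\Pi_n-\hat\Pi_n)\le4\int\zeta(\pi_n-\hat\pi_n)\,dy.$$

**Proof.** Put $e=\zeta(\pi_n-\hat\pi_n)$. If $e\ge\pi_n\mathbf 1/2$, the error is at most $2\le4e/\pi_n\mathbf 1$. Otherwise $\hat\pi_n\mathbf 1\ge\pi_n\mathbf 1/2$, and for $f\in\mathcal B$,

$$\Big|\frac{\hat\pi_nf}{\hat\pi_n\mathbf 1}-\Pi_nf\Big|=\frac{|(\hat\pi_n-\pi_n)(f-\Pi_nf)|}{\hat\pi_n\mathbf 1}\le\frac{4e}{\pi_n\mathbf 1}.$$

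Since $\pi_n\mathbf 1$ is the density of the observations, the claim follows by integration. □

**Proof of Theorem 5.2.**

*Lower bound in (ii).* Fix an integer $b\ge\max(2,1/K)$. Take $X_0=0$ and

$$X_{k+1}=(X_k+\xi_{k+1})/b,\qquad k<n-1,$$

where the $\xi_k$ are independent and uniform on $\{0,\dots,b-1\}^d$. These kernels belong to $\mathcal P_B$. The last kernel $P_{n-1}=P$ is arbitrary in $\mathcal P_B$.

For $k<n$, let $Y_k$ be $X_k$ plus an independent noise with a fixed smooth density supported in $(-\frac1{4b},\frac1{4b})^d$. Let $Y_n$ be pure noise. Condition (5.1) holds with a constant $L_0(d,s,K)\ge1$.

The pair $(X_k,Y_{k+1})$ determines $\xi_{k+1}$ for $k<n-1$. Hence the observations determine $X_{n-1}$, and $\Pi_n=P(X_{n-1},\cdot)$. Moreover, $X_{n-1}$ is uniform on a grid of mesh $b^{-(n-1)}\le\varepsilon$, and the law of the observations does not depend on $P$.

Suppose that $P$ and $P'$ give the same codebook. By the triangle inequality, the function $x\mapsto\zeta(P(x,\cdot)-P'(x,\cdot))$ has average at most $2\varepsilon$ on this grid. It is $2K$-Lipschitz, so $\bar\rho(P,P')\le C\varepsilon$. Theorem 4.1 gives the lower bound.

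*Upper bound in (ii).* Let $\Phi^{(m)}$ be a composition of $m$ maps of $\mathcal F$. We claim that $[\Phi^{(m)}]_s\le CK^m$. For first derivatives this is clear. Assume it for the derivatives of order less than $i$. The chain rule then gives

$$\|D^i\Phi^{(m+1)}\|_\infty\le K\|D^i\Phi^{(m)}\|_\infty+CK^{2m},$$

because each remaining term contains at least two derivatives of $\Phi^{(m)}$ of lower order. Thus $K^{-m}\|D^i\Phi^{(m)}\|_\infty$ is bounded, which proves the claim.

It follows that $\|g\circ\Phi^{(m)}\|\le|g(\Phi^{(m)}(0))|+CK^m\|g\|$. By (5.1),

$$\int\|g_i(\Phi^{(m)}(\cdot),y_i)\|\,dy_i\le1+CLK^m.$$

Now $R_kf$ is the expectation of $(f\circ\Phi^{(n-k)})\prod_{i=k}^ng_i(\Phi^{(i-k)}(\cdot),y_i)$, where $\Phi^{(m)}$ is the random flow from date $k$ to date $k+m$. Since the norm is submultiplicative,

$$\int\sup_{f\in\mathcal B}\|R_kf\|\,dy_k\cdots dy_n\le C\prod_{m\ge0}(1+CLK^m)\le C.$$

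By Theorem 3.1, we can store Markov kernels $\hat P_k$ with $\rho(P_k,\hat P_k)\le c\varepsilon/n$ using $Cn(n/\varepsilon)^\kappa$ bits in total. The function $\hat\pi_k\mathbf 1$ depends only on $y_1,\dots,y_k$ and has integral one. Integrating (2.1) and applying Lemma 5.1 gives the upper bound.

*Lower bound in (i).* Apply Proposition 4.1 with $\ell=1$, $T=\{0\}$ and $a$ a small constant. The difference $P_\sigma(x,\cdot)-P_{\sigma'}(x,\cdot)$ is then $\varphi(x)$ times a fixed measure. Let $x_0$ maximize $|\varphi|$. For a suitable $\delta$ of order $\varepsilon^{1/s}$, the measures $\nu_\sigma=P_\sigma(x_0,\cdot)$ form a family of at least $2^{cN}$ probabilities at mutual $\zeta$-distances greater than $2\varepsilon$.

Take $P_{n-1}(x,\cdot)=\nu_\sigma$ for all $x$, which satisfies **(B)** with constant maps. Let the observations be pure noise. Then $\Pi_n=\nu_\sigma$, so the codebooks must all differ.

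*Upper bound in (i).* Put $h_k=g_k(\cdot,y_k)$ for $k<n$, and $h_n=g_n(\cdot,y_n)f$. By Lemma 2.1,

$$\pi_nf=\sum_{\mathbf j\in\mathbb N^n}\Big\langle\bigotimes_{k=1}^nc_{j_k}(h_k),\,M_{\mathbf j}\Big\rangle,\qquad M_{\mathbf j}=\mathbb E\bigotimes_{k=1}^nw_{j_k}(X_k).$$

The tensor $M_{\mathbf j}$ depends only on the signal. With $|\mathbf j|=j_1+\dots+j_n$, it has at most $C^n2^{d|\mathbf j|}$ entries and its $\ell^1$ norm is at most $C^n$.

We store the tensors with $|\mathbf j|\le m$, with a total rounding error at most $2^{-sm}$ in $\ell^1$. This takes $O(m+n)$ bits per entry. Let $\hat\pi_n$ be the corresponding truncated sum.

Fix $\sigma\in(0,1)$. Since $\sum_{\mathbf j}2^{-\sigma|\mathbf j|}\le C_\sigma^n$, there are at most $C_\sigma^n2^{(d+\sigma)m}$ stored entries. For the same reason, and by (5.1),

$$\int\zeta(\pi_n-\hat\pi_n)\,dy\le(C_\sigma L)^n\,2^{-(s-\sigma)m}.$$

Choose the least $m$ for which the right-hand side is at most $\varepsilon/4$, and apply Lemma 5.1. As $n=o(\log(1/\varepsilon))$, the codebook has size at most $\varepsilon^{-(d+\sigma)/(s-\sigma)+o(1)}$. Letting $\sigma\to0$ gives $N^{1+o(1)}$. □

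**Remark 5.1** The lower bound in (ii) uses one fixed prior and one fixed observation model. It therefore remains true if both are known off line.

**Remark 5.2** The lower bounds allow unlimited computation on line. The upper bounds count bits only, and we do not claim that the codebooks of Section 3 can be decoded in $O(N^\alpha)$ operations. All bounds are worst case bounds over a class of signals in a cube. A particular parametric model may of course have a much shorter description.
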